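\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newcommand{\hop}{w^{\mathrm{hop}}}
\newcommand{\slot}{w^{\mathrm{slot}}}

\begin{document}

\title{Near-Capacity Streaming Over Random Hamiltonian Cycles: The Optimal Delay of Local Push Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Peer-to-Peer streaming among $N$ peers connected by $M\geq2$ random directed Hamiltonian cycles. Kim and Srikant showed that a local forwarding rule serves every peer at rate $1-1/K$ with delay $O(K^2\log N)$. We remove $K$ from the leading term. For fixed $M$, $K\geq2$ and $\eta>0$, we achieve the same rate on the same topology with delay at most $\log_{\phi_M}N+\log_MN+\eta\ln N$ with high probability, where $\phi_M$ is the $M$-step Fibonacci constant. The forwarding rule uses neither $N$ nor the position of the source, and an arrival or a departure changes a bounded number of forwarding tables. We also show that, as $K\to\infty$, this leading constant is optimal among algorithms that push chunks over locally chosen flow graphs. As in the work of Kim and Srikant, delay is measured while the topology is held fixed. The upper bound uses a sparse system of overlapping trees. The lower bound uses an $\ell^p$ estimate for walks in sparse digraphs.
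\end{abstract}

\section{Introduction}

In a peer-to-peer (P2P) streaming network, the viewers of a live stream supply the bandwidth that carries it. Since viewers come and go, each of them should be able to decide what to forward from local information. The network can then be repaired near the place where a change occurs. In this paper, we ask how small the delay can be under this requirement when nearly all of the upload capacity is needed for the stream.

Kim and Srikant \cite{KS12} connect $N$ peers by $M$ random directed Hamiltonian cycles. They divide the chunks of the stream into colors and push each color over its own subgraph, called a flow graph. Their algorithm delivers every chunk to every peer at rate $1-1/K$, where the capacity is $1+o(1)$. Their main theorem \cite[Proposition~2]{KS12} bounds the depth of each flow graph by $O(K\log N)$, with a polynomially small failure probability. This gives a delay of $O(K^2\log N)$ timeslots, which deteriorates quickly as the rate approaches capacity.

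We keep their topology, rate and transmission model, and change the chunk dissemination algorithm. Let $\phi_M\in(1,2)$ solve $\sum_{m=1}^M\phi_M^{-m}=1$. For fixed $M$, $K$ and $\eta>0$, the guarantees compare as follows when $N\to\infty$.
\begin{center}
\begin{tabular}{l|c|c}
 & \cite{KS12} & Theorem~\ref{thm:upper}\\ \hline
Rate at every peer & $1-1/K$ & $1-1/K$\\
Depth and diameter & $O(K\log N)$ & $2\log_MN+\eta\ln N$\\
Delay & $O(K^2\log N)$ & $\log_{\phi_M}N+\log_MN+\eta\ln N$\\
Failure probability & $N^{-\Omega(1/K^2)}$ & $N^{-\omega(1)}$\\
Peers updated per arrival or departure & $O(1)$ & $K^{O(1)}$
\end{tabular}
\end{center}
For example, two cycles support any fixed rate below one with delay at most $2.45\log_2N$, with high probability.

Theorem~\ref{thm:lower} shows that both leading constants are optimal up to $O(\ln\ln K/\ln K)$. It applies to algorithms that push $N^{o(1)}$ colors over flow graphs chosen by looking $o(\log N)$ hops away, with any transmission schedule. The term $\log_{\phi_M}N$ is the known cost of copying one chunk to $N$ peers. The further term $\log_MN$ is forced in this class because the paths of a sparse flow graph that does not depend on the source must merge as well as branch.

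Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:examples} explains the idea through two examples. Section~\ref{sec:model} gives the model, the algorithm and the two theorems. Section~\ref{sec:delay} reduces delay to a distance in the flow graphs, which we bound in Section~\ref{sec:diameter}. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conclusions} concludes.

\section{Related Work}\label{sec:related}

Structured networks build their topology around the source. Zhu and Hajek \cite{ZH13} obtain trees of logarithmic depth by repeated rewiring. Venkatakrishnan and Viswanath \cite{VV14} obtain depth $\log_2N+O(K)$ at rate $1-1/K$ in a flow model. They use $K-1$ specially designed graphs, which are relabeled and rebalanced after churn. Among unstructured networks, gossip achieves optimal rate and delay when every peer can contact every other peer \cite{Bonald08}. In our setting the degree can be as small as two, and the dissemination algorithm cannot alter the topology.

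The pairing algorithm that we use is due to Law and Siu \cite{Law03}, and was adapted to streaming in \cite{KS12}. We also take from \cite{KS12} the use of a Hamiltonian cycle inside every flow graph, and the method of revealing a random cycle one edge at a time. The closest later result is \cite{KS13}, which achieves the full rate with $O(\log N)$ delay on a union of random permutations. Its guarantee covers all but $o(N)$ peers. Its flow assignment uses $N$ and the distances from the source up to nearly $\log_2N$ hops. We give up an arbitrarily small fraction of the rate, serve every peer, and use a bounded radius.

The Fibonacci lower bound comes from broadcasting in graphs of bounded degree \cite{CGV}, and was developed for streaming by Bianchi et al.\ \cite{Bianchi09}. Several of our tools are also borrowed. Random centers are common in constructions of sparse spanning subgraphs, e.g., \cite{LRR14}, and symmetry breaking by local minima is used by Luby \cite{Luby86}. Splitting a walk into an upward and a downward part is the idea behind Haagerup's inequality \cite{Haagerup79}. Our estimate for sparse subgraphs is related in spirit to Kahale's bounds for small sets in expanders \cite{Kahale95}.

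\section{Independent and Coordinated Coloring}\label{sec:examples}

First consider a flow graph of \cite{KS12}. It consists of one Hamiltonian cycle and of the edges of a second one, each kept independently with probability $q=1/(K-1)$. At most $\binom hi$ paths from the source have $h$ edges of which $i$ lie in the second cycle, and each is kept with probability $q^i$. The expected number of peers within $h$ hops is thus at most $(h+1)(1+q)^h$. This is $o(N)$ for $h=\lfloor(K-1)\ln N\rfloor$, because $\ln(1+q)<q$. The depth therefore exceeds $(K-1)\ln N$ with probability $1-o(1)$. A sharper analysis of that algorithm cannot remove the factor $K$.

The second example is only for intuition. Choose a few peers as hubs, and give each hub an incoming tree and an outgoing tree with about $\Delta$ leaves each. Suppose that the trees of one color cover a fraction $\epsilon$ of the peers. Then about $\epsilon\Delta$ edges leaving an outgoing tree enter incoming trees of that color. A chunk crosses an incoming tree in $\log_M\Delta$ timeslots and fills an outgoing tree in about $\log_{\phi_M}\Delta$ timeslots. In this time, the number of informed hubs is multiplied by about $\epsilon\Delta$. The rate forces $\epsilon$ to be small, but $\Delta$ can be taken so large that $\ln(\epsilon\Delta)$ is close to $\ln\Delta$. The growth rate then no longer depends on $K$.

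Hubs alone would leave some peers far from every tree. We therefore also place extra edges of each color at nearly regular intervals along the first cycle.

\section{System Model}\label{sec:model}

We use the model of \cite{KS12}. In one timeslot, a peer can upload one chunk over one outgoing edge. A chunk that is generated or received in a timeslot can be uploaded from the next timeslot on. Downloads are not constrained. The \emph{delay} is the supremum, over all chunks and peers, of the time from generation to first reception, with the topology held fixed. Implied constants in the proofs may depend on the fixed parameters $M$, $K$ and $\eta$, except where the dependence on $K$ is displayed.

\subsection{Peer Pairing Algorithm}

The \emph{overlay} is a multi-digraph on the set $V$ of $N$ peers. It is the union of $M$ directed Hamiltonian cycles, called \emph{layers}. In each layer, an arriving peer is inserted into a uniformly random edge, and a departing peer is bypassed. When arrivals and departures do not depend on these random choices, the layers are independent and uniformly distributed \cite[Section~VI-A]{KS12}. We assume this distribution throughout.

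Let $\pi_m(v)$ be the child of $v$ in layer $m$. The \emph{$R$-neighborhood} of $v$ consists of the peers within $R$ hops of $v$ when edge directions are ignored.

\subsection{Chunk Dissemination Algorithm}\label{sec:algorithm}

Let
\[
T=(M+2)K,\qquad Q=(M+2)(K-1)=T-M-2.
\]
The source generates a chunk in every timeslot that is not a multiple of $K$. The color of a chunk is determined by its generation time modulo $T$. There are $Q$ colors, numbered $1,\dots,Q$, and each has one chunk every $T$ timeslots. We number the chunks of each color $0,1,2,\dots$.

To treat hops and timeslots together, we use two weight vectors,
\[
\hop=(1,1,\dots,1),\qquad \slot=(1,2,\dots,M).
\]
For either vector $w$, define $\phi(w)>1$ and $c(w)$ by
\begin{equation}\label{eq:c}
\sum_{m=1}^M\phi(w)^{-w_m}=1,\qquad c(w)=\frac1{\ln\phi(w)}+\frac1{\ln M}.
\end{equation}
Then $c(\hop)\ln N=2\log_MN$ and $c(\slot)\ln N=\log_{\phi_M}N+\log_MN$.

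\textbf{Parameters.} Choose $\gamma\in(0,1)$ with $c(w)/(1-\gamma)<c(w)+\eta$ for both $w$. For an integer $r\geq1$, put
\[
\Delta=M^r,\qquad \rho=\Delta^{-1-\gamma},\qquad \kappa=2^{M+3}Q\Delta^{-\gamma},\qquad d=\lfloor\rho\Delta^2/36\rfloor .
\]
Take the smallest $r$ such that, for both $w$,
\begin{equation}\label{eq:parameters}
d\geq2,\qquad 48\kappa\ln\Delta\leq1,\qquad \frac{c(w)\ln\Delta+2M}{\ln d}<c(w)+\eta .
\end{equation}
All three conditions hold for large $r$, and only the second involves $K$. Hence $\Delta$ is at most a power of $K$ whose exponent depends on $M$ and $\eta$.

\textbf{Templates.} The \emph{$w$-template} is a directed tree whose edges carry layer numbers. It has two parts with a common root.
\begin{itemize}
\item The incoming part is the complete $M$-ary tree of depth $r$, directed toward the root. Each internal node has one incoming edge of each layer. Its $\Delta$ leaves are called \emph{entrances}.
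\item The outgoing part is grown from the root, with an edge of layer $m$ having weight $w_m$. Every node at weighted distance less than $\log_{\phi(w)}\Delta$ from the root receives one outgoing edge of each layer. Its leaves are called \emph{exits}.
\end{itemize}
The weighted distance $|x|$ of an exit $x$ from the root satisfies
\begin{equation}\label{eq:exit}
\log_{\phi(w)}\Delta\leq|x|<\log_{\phi(w)}\Delta+w_M.
\end{equation}
By \eqref{eq:c}, the sum of $\phi(w)^{-|x|}$ over all exits is one. Since $\phi(w)^{w_M}\leq2^M$, there are between $\Delta$ and $2^M\Delta$ exits. The template thus has at most $2^{M+2}\Delta$ nodes. Since $\phi(w)\geq(1+\sqrt5)/2$ and $\Delta\geq72$, the path between the root and any leaf has at most $3\ln\Delta$ nodes.

For every peer $h$, exactly one map from the template to the overlay sends the root to $h$ and preserves directions and layers. Write $h\cdot x$ for the image of node $x$. For fixed $x$, the map $h\mapsto h\cdot x$ is a permutation of $V$.

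\textbf{Hubs.} On arrival, a peer independently becomes a \emph{hub of type $(k,w)$} with probability $\rho$ for each of the $2Q$ pairs of a color and a weight vector. With the remaining probability, it is not a hub. A hub $h$ of type $(k,w)$ makes one \emph{claim} on $h\cdot x$ for every node $x$ of the $w$-template. A peer is \emph{clean} if exactly one claim is made on it. By the permutation property, for every fixed overlay and every peer $v$,
\begin{equation}\label{eq:claimed}
P[v\text{ is claimed}]\leq2Q\rho\cdot2^{M+2}\Delta=\kappa .
\end{equation}

\textbf{Feeders.} On arrival, each peer also draws an independent uniform \emph{key} in $[0,1]$. A peer is a \emph{leader} if its key is smaller than that of every other peer within $Q$ steps along layer 1, in either direction. For $1\leq k\leq Q$, a peer is a \emph{$k$-feeder} if the nearest leader preceding it in layer 1 is $k$ steps back. A peer is a feeder of at most one color. When $N>Q$, successive leaders are more than $Q$ steps apart, so every leader is followed by one feeder of each color.

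\textbf{Forwarding tables.} An \emph{entry} $(m,k)$ in the table of peer $v$ tells $v$ to send all color-$k$ chunks to $\pi_m(v)$. There are two kinds of entries.
\begin{itemize}
\item The \emph{regular} entries are $(1,k)$ for every $k$, and $(2,k)$ whenever $v$ or $\pi_2(v)$ is a $k$-feeder. There are at most $Q+2$ of them.
\item Only clean peers have \emph{express} entries. Let the claim on $v$ come from node $x$ of a hub of type $(k,w)$. If $x$ is a non-root node of the incoming part, and its outgoing edge has layer $m$, then $v$ has the single express entry $(m,k)$, with \emph{offset} 1. Otherwise $v$ has the express entries $(m,k)$ for $m=1,\dots,M$, and entry $(m,k)$ has offset $m$.
\end{itemize}
Flow graph $G_k$ consists of the edges that have an entry of color $k$.

\textbf{Scheduling.} All express entries of a peer have the same color. Suppose that the peer first receives chunk $n$ of that color in timeslot $\tau_n$. Let $b_0=\tau_0$ and $b_n=\max\{\tau_n,b_{n-1}+T\}$. The express entry with offset $j$ sends chunk $n$ in timeslot $b_n+j$. All other timeslots are given to the regular entries in round-robin order. In its turn, a regular entry sends the lowest-numbered chunk of its color that it has not yet sent, provided that the peer holds this chunk.

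\subsection{Bounds on Streaming Rate and Delay}

We now define the class in which this algorithm is optimal. A \emph{push algorithm} divides the stream into colors of rates $\lambda_k>0$ and assigns a spanning subgraph $G_k$ of the overlay to color $k$. Chunks of color $k$ travel only over $G_k$, and every peer forwards each of them over all of its outgoing edges in $G_k$. Accordingly, the flow graphs must satisfy
\begin{equation}\label{eq:load}
\sum_k\lambda_k\deg^+_{G_k}(v)\leq1\qquad\text{for all }v\in V.
\end{equation}
The rate is $\sum_k\lambda_k$. The order and timing of the transmissions are arbitrary. The \emph{depth} of $G_k$ is the largest distance from the source to a peer in $G_k$.

A push algorithm has \emph{radius $R$} if the peers carry independent and identically distributed labels, and a common rule determines the outgoing edges of $v$ in every $G_k$ from the $R$-neighborhood of $v$. The rule sees the edges and their layers, the labels, and whether a peer is the source. It may depend on $N$, but not on the names of the peers. The algorithm of \cite{KS12} is a push algorithm of radius 0.

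\begin{theorem}\label{thm:upper}
Fix integers $M,K\geq2$ and a real $\eta>0$. The algorithm of Section~\ref{sec:algorithm} is a push algorithm of rate $1-1/K$ whose radius does not depend on $N$. Its tables are computed without knowledge of $N$ or of the source. It has the following properties.
\begin{enumerate}
\item[(a)] For every overlay and every source, all peers receive all chunks.
\item[(b)] An arrival or a departure changes at most $K^{C}$ tables, where $C$ depends only on $M$ and $\eta$.
\item[(c)] With probability $1-N^{-\omega(1)}$, every flow graph has diameter at most $2\log_MN+\eta\ln N$ and, for every choice of the source, the delay is at most
\[
\log_{\phi_M}N+\log_MN+\eta\ln N .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
For every $M\geq2$, there are constants $K_0$ and $C'$ with the following property. Fix $K\geq K_0$ and let $\epsilon_K=C'\ln\ln K/\ln K$. Consider a push algorithm of rate at least $1-1/K$, with $N^{o(1)}$ colors and radius $R=o(\log N)$. With probability $1-o(1)$, some flow graph has depth at least $2\log_MN-\epsilon_K\ln N$, and the delay is at least
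\[
\log_{\phi_M}N+\log_MN-\epsilon_K\ln N .
\]
\end{theorem}

\section{Throughput and Delay Analysis}\label{sec:delay}

In this section, we reduce Theorem~\ref{thm:upper} to a statement about distances. If an edge of $G_k$ has an express entry of color $k$ with offset $j$, we define its \emph{$w$-length} to be $w_j$. All other edges of $G_k$ have $w$-length $T$. Let $d_{k,w}(u,v)$ be the resulting distance from $u$ to $v$. The number of hops from $u$ to $v$ in $G_k$ is at most $d_{k,\hop}(u,v)$.

\begin{lemma}\label{lem:schedule}
If the source is $s$, then peer $v$ receives every color-$k$ chunk within $d_{k,\slot}(s,v)$ timeslots of its generation.
\end{lemma}
\begin{IEEEproof}
Suppose that peer $u$ holds chunk $n$ of color $k$ by timeslot $a+nT$ for every $n$. This is true for the source when $a$ is the generation time of chunk 0. It suffices to show that an edge of $G_k$ leaving $u$, of $\slot$-length $j$, carries chunk $n$ by timeslot $a+j+nT$. The lemma then follows by induction along a shortest path.

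For an express entry, induction on $n$ gives $b_n\leq a+nT$, as required.

For a regular entry, note that the times $b_n$ are at least $T$ apart. Each express entry of $u$ therefore uses at most one of any $T$ consecutive timeslots. At least $T-M=Q+2$ of these timeslots remain, so every regular entry has a turn. By induction on $n$, the entry has sent all earlier chunks by timeslot $a+nT$. Peer $u$ also holds chunk $n$ by then. Hence the entry sends it by timeslot $a+T+nT$.
\end{IEEEproof}

Every $G_k$ contains layer 1, so Lemma~\ref{lem:schedule} proves part~(a). A table has at most $T$ entries and each color has rate $1/T$, which gives \eqref{eq:load}.

The express entries of $v$ depend only on its $(3\ln\Delta)$-neighborhood. Its regular entries depend only on the keys within $2Q$ steps of $v$ and of $\pi_2(v)$ along layer 1. The radius is therefore bounded. An arrival or a departure adds or removes three edges per layer. Thus it can change the express entries of $\Delta^{O(1)}$ peers and the regular entries of $O(Q)$ peers, where the constants depend only on $M$. This proves part~(b).

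\section{Diameters of Flow Graphs}\label{sec:diameter}

By Lemma~\ref{lem:schedule} and a union bound over $k$, $w$, $s$ and $v$, part~(c) follows from the next proposition.

\begin{proposition}\label{prop:distance}
For every color $k$, either weight vector $w$, and any peers $s$ and $v$,
\[
P\big[d_{k,w}(s,v)>(c(w)+\eta)\ln N\big]=N^{-\omega(1)},
\]
uniformly in these choices.
\end{proposition}

We fix $k,w,s,v$ and call an event \emph{very likely} if its probability is $1-N^{-\omega(1)}$. After some preparation, the proof has three steps.

\textbf{Step~(i):} We find $\omega(\log N)$ feeders at distance $o(\log N)$ from $s$, and as many at distance $o(\log N)$ to $v$.

\textbf{Step~(ii):} We reveal the trees of all hubs, and check that many layer-2 edges at these feeders and at the leaves of the trees remain unrevealed.

\textbf{Step~(iii):} We use these edges to expand from $s$ through the hubs and then to reach $v$.

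\subsection{Distribution of Edges, Feeders and Hubs}

We reveal edges one at a time, choosing each query from what is already known. A layer is then uniformly distributed among the Hamiltonian cycles that contain its revealed edges. The following observation is essentially from \cite{KS12}.

\begin{lemma}\label{lem:reveal}
Suppose that $j$ edges of layer $m$ have been revealed, none of which leaves $u$. Let $X$ be a set of peers determined by the revealed information. Conditionally on this information, the following hold.
\begin{enumerate}
\item[(a)] If $j\leq N-2$, then $P[\pi_m(u)\in X]\leq|X|/(N-j-1)$.
\item[(b)] If no revealed edge of layer $m$ enters $X$, then $P[\pi_m(u)\in X]\geq(|X|-1)/N$.
\end{enumerate}
The same statements hold with all directions reversed.
\end{lemma}
\begin{IEEEproof}
The revealed edges divide $V$ into $N-j$ paths, and the completions of the layer correspond to the cyclic orders of these paths. If $j\leq N-2$, then $\pi_m(u)$ is uniform over the first peers of the $N-j-1$ paths that do not end at $u$. If $j=N-1$, then $|X|\leq1$ in (b), and that bound is trivial.
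\end{IEEEproof}

Let $g=\lceil(\ln N)^{2/3}\rceil$. Note that $\exp(-\Omega(g^2))=N^{-\omega(1)}$.

\begin{lemma}\label{lem:feeders}
There is an integer $\ell=o(\ln N)$ for which it is very likely that any $\ell$ consecutive peers of layer 1 include at least $g$ $k$-feeders.
\end{lemma}

The proof is in Appendix~\ref{app:feeders}. We call $\ell$ consecutive peers of layer 1 a \emph{segment}.

Let $h$ be a hub of type $(k,w)$, and let $x$ be an entrance or an exit of its template. We call the peer $h\cdot x$ a \emph{live} entrance or exit of $h$ if every node on the path between $x$ and the root, including both ends, has a clean image. Since they are clean, all live entrances and exits of all hubs are distinct peers. A hub is \emph{good} if it has at least $\Delta/2$ live entrances and at least $\Delta/2$ live exits.

\begin{lemma}\label{lem:hubs}
It is very likely that there are at least $\rho N/2$ good hubs of type $(k,w)$.
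\end{lemma}

The proof is in Appendix~\ref{app:hubs}.

By the definition of the express entries and \eqref{eq:exit}, the distance $d_{k,w}$ from a live entrance of a hub of type $(k,w)$ to any of its live exits is at most $r+\log_{\phi(w)}\Delta+M$. The layer-2 edge leaving a live exit belongs to $G_k$ and has $w$-length $w_2\leq M$. The sum of these two bounds is
\begin{equation}\label{eq:step}
L=c(w)\ln\Delta+2M .
\end{equation}

\subsection{Feeders Near the Two Endpoints}

For Step~(i), reveal the keys and all layers except layer 2. Assume the event of Lemma~\ref{lem:feeders}. Choose $k$-feeders $a_1,\dots,a_g$ in the segment that starts at $s$, and $k$-feeders $a'_1,\dots,a'_g$ in the segment that ends at $v$.

Consider the peers $\pi_2(a_1),\dots,\pi_2(a_g)$ in order. Call one of them \emph{crowded} if it lies within $\ell$ steps of an earlier one along layer 1. By Lemma~\ref{lem:reveal}(a), each is crowded with conditional probability at most $g(2\ell+1)/(N-g)\leq N^{-1/2}$. More than $g/2$ are crowded with probability at most $2^gN^{-g/4}$. It is thus very likely that at least $g/2$ of the segments starting at these peers are pairwise disjoint. The same argument, applied separately with directions reversed, covers the segments ending at the peers $\pi_2^{-1}(a'_i)$.

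Reveal these at most $2g$ edges of layer 2, and assume both events. Each family of disjoint segments contains at least $g^2/2$ $k$-feeders. Every layer-2 edge that enters or leaves a $k$-feeder belongs to $G_k$. We therefore obtain sets $A$ and $B$ of $k$-feeders, each of size at least $g^2/2-2g\geq g^2/3$, with the following properties:
\begin{itemize}
\item for $a\in A$, the layer-2 edge leaving $a$ is unrevealed, and $d_{k,w}(s,a)\leq(2\ell-1)T$;
\item for $b\in B$, the layer-2 edge entering $b$ is unrevealed, and $d_{k,w}(b,v)\leq(2\ell-1)T$.
\end{itemize}

For Step~(ii), let $A'\subseteq A$ and $B'\subseteq B$ consist of the unclaimed peers. To estimate their sizes, condition for the moment on the whole overlay and the keys. These determine $A$ and $B$, and are independent of the hub choices. By \eqref{eq:claimed}, the mean of $|A'|$ is at least $|A|/2$. Moreover, $|A'|$ depends on the hub choices of $O(|A|)$ peers, and each choice changes it by $O(1)$.

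We use the bounded differences inequality \cite{McDiarmid89}. If $f$ is a function of $n$ independent variables, and changing any one of them changes $f$ by at most $\beta$, then
\begin{equation}\label{eq:bounded}
P\big[f\leq E[f]-y\big]\leq\exp\big(-2y^2/(n\beta^2)\big)\qquad(y>0).
\end{equation}
Thus $|A'|\geq|A|/4$ except with probability $\exp(-\Omega(g^2))$, and likewise for $B'$. Removing the conditioning, we see that it is very likely that
\begin{equation}\label{eq:unclaimed}
|A'|,\ |B'|\ \geq\ n_0:=\lceil g^2/12\rceil .
\end{equation}

Now continue from Step~(i) by revealing all hub choices, and then the image of each hub's template, starting from its root. This determines all claims. In particular, it determines whether \eqref{eq:unclaimed} and the event of Lemma~\ref{lem:hubs} hold, and we assume that both do.

No edge revealed in this step touches an unclaimed peer. No such edge leaves a live exit either. Indeed, an exit has no outgoing edge in its template, so such an edge would give that peer a second claim. For the same reason, no such edge enters a live entrance.

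Discard each good hub of type $(k,w)$ that has a live entrance or exit on an edge revealed in Step~(i). At most $4g$ hubs are discarded. The remaining set $H$ satisfies $|H|\geq\rho N/3$ for large $N$. For every hub in $H$, the layer-2 edges entering its live entrances and leaving its live exits are all unrevealed.

\subsection{Expansion Through the Hubs}

For Step~(iii), let $n_i=d^in_0$, and let $I$ be the first index with $n_I>\rho N/24$. We construct sets $A_0,\dots,A_I$ such that $|A_i|=n_i$ and
\begin{equation}\label{eq:induction}
d_{k,w}(s,a)\leq2\ell T+iL\qquad\text{for all }a\in A_i .
\end{equation}
At the time when $A_i$ is constructed, the layer-2 edges leaving it will be unrevealed. We start with any $A_0\subseteq A'$ of size $n_0$.

In round $i<I$, reveal $\pi_2(a)$ for the peers $a\in A_i$ one at a time. A trial \emph{succeeds} if $\pi_2(a)$ is a live entrance of a hub in $H$ that has not yet been reached. That hub is then \emph{reached}.

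Since $d\geq2$, the total number of trials is at most $\sum_{i<I}n_i\leq\rho N/12$. At least $\rho N/4$ hubs of $H$ are therefore unreached at all times. They have at least $\rho\Delta N/8$ live entrances, none of which has a revealed incoming layer-2 edge. By Lemma~\ref{lem:reveal}(b), every trial succeeds with conditional probability at least $\rho\Delta/9$.

The number of successes in round $i$ thus dominates a binomial variable of mean $n_i\rho\Delta/9$. By the Chernoff bound, it is at least $n_i\rho\Delta/18$ except with probability $\exp(-n_i\rho\Delta/72)$. In that case, the hubs reached in this round have at least $n_i\rho\Delta^2/36\geq n_{i+1}$ live exits. Choose $A_{i+1}$ among them. Their outgoing layer-2 edges are unrevealed, and \eqref{eq:step} gives \eqref{eq:induction} for $i+1$. In round 0, the edge leaving $A_0$ has length $T$, which is covered by the difference between $2\ell T$ and $(2\ell-1)T$.

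There are $O(\log N)$ rounds and $n_i\geq g^2/12$, so it is very likely that $A_I$ is constructed. Then $d^I\leq|A_I|\leq N$, and hence $I\leq\ln N/\ln d$.

It remains to reach $B'$. If an edge revealed in one of the rounds enters $B'$, we already have an edge from some $A_i$ to $B'$. Otherwise, reveal $\pi_2^{-1}(b)$ for $b\in B'$ one at a time, until one of these peers lies in $A_I$. By Lemma~\ref{lem:reveal}(b) with directions reversed, each attempt succeeds with probability at least $(n_I-1)/N\geq\rho/25$. All attempts fail with probability at most $\exp(-\rho n_0/25)=N^{-\omega(1)}$.

An edge found in either way enters a $k$-feeder, so it belongs to $G_k$ and has $w$-length at most $T$. It is therefore very likely that
\[
d_{k,w}(s,v)\leq4\ell T+IL\leq o(\ln N)+\frac{c(w)\ln\Delta+2M}{\ln d}\ln N .
\]
The strict inequality in \eqref{eq:parameters} now gives Proposition~\ref{prop:distance}. This completes the proof of Theorem~\ref{thm:upper}.

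\section{Lower Bound for Local Push Algorithms}\label{sec:lower}

For an integer $J\geq1$, call a spanning subgraph $F$ of the overlay \emph{$J$-sparse} if every set $U\subseteq V$ contains both ends of at most $(1+1/J)|U|$ edges of $F$. We first show that a chunk spreads slowly in such a graph from most starting points. We then show that a high rate forces some flow graph to be $J$-sparse away from the source.

An \emph{ordering} $\sigma$ of $F$ numbers the outgoing edges of each peer $1,2,\dots$. Given a weight vector $w$, an edge $e$ numbered $m$ has length $|e|=w_m$. Put
\[
\theta=1/c(w),\qquad \delta=3\ln(J+1)/J .
\]

\begin{proposition}\label{prop:growth}
Let $F$ be $J$-sparse. There is a positive function $\Gamma$ on $V$ with
\[
\sum_{x\in V}\Gamma(x)\leq2(J+1)^3N
\]
such that, for every ordering, every peer $x$ and every $t\geq0$, at most $\Gamma(x)\exp((\theta+\delta)t)$ peers can be reached from $x$ by paths of length at most $t$. The function is determined by $F$, $J$ and $w$, without reference to the names of the peers.
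\end{proposition}

\subsection{Walks in Sparse Subgraphs}

Define the matrix $W_\sigma$ by $W_\sigma(u,v)=\sum_e\exp(-\theta|e|)$, where the sum is over the edges of $F$ from $u$ to $v$. Let $p=c(w)\ln M$ and $p'=c(w)\ln\phi(w)$. By \eqref{eq:c},
\begin{equation}\label{eq:holder}
\frac1p+\frac1{p'}=1,\qquad M\exp(-\theta p)=1,\qquad \sum_{m=1}^M\exp(-\theta p'w_m)=1 .
\end{equation}
We write $\|\cdot\|$ for the $\ell^p$ norm and for the associated operator norm.

\begin{lemma}\label{lem:norm}
If $F$ is $J$-sparse, then $\|W_\sigma^n\|\leq(J+1)^2$ for every ordering $\sigma$ and $0\leq n\leq J$.
\end{lemma}
\begin{IEEEproof}
Make $J$ copies of each edge of $F$ and $J+1$ copies of each peer. Allow a copy of an edge to be matched to any copy of either endpoint. A set $E'$ of edges whose endpoints form the set $U$ satisfies $J|E'|\leq(J+1)|U|$. By Hall's theorem, all edge copies can be matched.

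Identifying the copies gives a bipartite multigraph between edges and peers, in which edges have degree $J$ and peers have degree at most $J+1$. By K\"onig's edge-coloring theorem, it splits into $J+1$ matchings. Every edge of $F$ is covered by all but one of them. Let $W_i$ be the part of $W_\sigma$ contributed by the edges covered by matching $i$. All edges of a walk with $n\leq J$ steps are covered by at least one common matching. Hence, entry by entry,
\begin{equation}\label{eq:cover}
0\leq W_\sigma^n\leq\sum_{i=1}^{J+1}W_i^n .
\end{equation}

Fix $i$. Call a covered edge \emph{upward} if it is matched to its tail, and \emph{downward} if it is matched to its head. The overlay has no loops, so these cases are exclusive. Write $W_i=W_\uparrow+W_\downarrow$ accordingly. A downward edge cannot be followed by an upward edge, since the peer between them would be matched twice. Thus $W_\downarrow W_\uparrow=0$, and
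\begin{equation}\label{eq:updown}
W_i^n=\sum_{j=0}^nW_\uparrow^jW_\downarrow^{n-j}.
\end{equation}

At most one upward edge leaves each peer, at most $M$ edges enter it, and all lengths are at least one. Therefore, for every vector $f$,
\[
\|W_\uparrow f\|^p\leq M\exp(-\theta p)\|f\|^p=\|f\|^p .
\]
By H\"older's inequality and the last identity in \eqref{eq:holder}, $|(W_\downarrow f)(u)|^p$ is at most the sum of $|f(v)|^p$ over the downward edges $(u,v)$. At most one downward edge enters each peer, so $\|W_\downarrow f\|\leq\|f\|$. Now \eqref{eq:updown} gives $\|W_i^n\|\leq n+1$, and \eqref{eq:cover} gives the lemma.
\end{IEEEproof}

The schedule may depend on the source, so we need one function $\Gamma$ that works for all orderings.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:growth}]
Let $Z_\sigma=\exp(-\delta)W_\sigma$. Lemma~\ref{lem:norm} gives $\|Z_\sigma^J\|\leq1/(J+1)\leq1/2$. Consequently,
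\[
\sum_{n\geq0}\|Z_\sigma^n\|\leq2\sum_{n<J}\|Z_\sigma^n\|\leq2(J+1)^3 .
\]
Let $\mathbf1$ be the all-ones vector, and define $\Gamma_\sigma=\sum_{n\geq0}Z_\sigma^n\mathbf1$. By H\"older's inequality,
\begin{equation}\label{eq:sum}
\sum_x\Gamma_\sigma(x)\leq N^{1/p'}\|\Gamma_\sigma\|\leq2(J+1)^3N .
\end{equation}
Every path from $x$ of length at most $t$ contributes at least $\exp(-(\theta+\delta)t)$ to $\Gamma_\sigma(x)$. Thus $\Gamma(x)=\max_\sigma\Gamma_\sigma(x)$ gives the required bound on the number of reachable peers.

To bound the sum of $\Gamma$, let $\sigma_x$ attain the maximum at $x$. Then
\[
\Gamma(x)=1+(Z_{\sigma_x}\Gamma_{\sigma_x})(x)\leq1+(Z_{\sigma_x}\Gamma)(x).
\]
The right side uses $\sigma_x$ only on the edges leaving $x$. Let $\sigma^*$ be the ordering that agrees with $\sigma_x$ on these edges, for every $x$. We obtain $\Gamma\leq\mathbf1+Z_{\sigma^*}\Gamma$. Iterating this inequality and using $Z_{\sigma^*}^n\to0$ gives $\Gamma\leq\Gamma_{\sigma^*}$. The proposition follows from \eqref{eq:sum}.
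\end{IEEEproof}

\subsection{Depth and Delay From the Source}

We need the standard fact that small sets in a random graph of bounded degree span few edges. A proof for our overlay is in Appendix~\ref{app:small}.

\begin{lemma}\label{lem:small}
Fix $J$, and let $C_0=2^{M+5}$ and $\alpha=(2C_0)^{-J}$. With probability $1-o(1)$, every set $U$ of at most $\alpha N$ peers spans at most $(1+1/J)|U|$ edges of the overlay.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Let $K_0=12C_0$ and $J=\lfloor\ln(K/3)/\ln(4C_0)\rfloor$. Then $J\geq1$ and
\begin{equation}\label{eq:J}
3/K\leq2^{-J}\alpha\leq\alpha/J .
\end{equation}
Since $R=o(\log N)$, every $(R+1)$-neighborhood has $N^{o(1)}$ peers. Let $F_k$ be the graph that the rule produces for color $k$ when no peer is marked as the source. Outside the $R$-neighborhood of the source $s$, every peer has the same outgoing edges in $F_k$ as in $G_k$.

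Fix $w$. Call a peer $x$ \emph{heavy} if, for some $k$, the graph $F_k$ is $J$-sparse and its function from Proposition~\ref{prop:growth} satisfies $\Gamma(x)>N^{1/J}$. There are at most $N^{1-1/J+o(1)}$ heavy peers. Hence only $o(N)$ peers have a heavy peer in their $(R+1)$-neighborhood. This set is defined without reference to the source or to the names of the peers, and the law of the labeled overlay is invariant under renaming. Thus $s$ belongs to it with probability $o(1)$. We assume that it does not, and that the event of Lemma~\ref{lem:small} holds.

Summing \eqref{eq:load} over the peers gives $\sum_k\lambda_k|E(G_k)|\leq N$. Some color $k$ therefore has
\[
|E(G_k)|\leq\frac{N}{1-1/K}\leq N+\frac{2N}K .
\]
If a peer other than $s$ has no incoming edge in $G_k$, the depth and the delay are infinite. Otherwise, for any set $U$, at least $N-|U|-1$ edges of $G_k$ end outside $U$. So $U$ spans at most $|U|+2N/K+1$ edges of $G_k$, and at most $|U|+3N/K$ edges of $F_k$ when $N$ is large. By \eqref{eq:J}, this is at most $(1+1/J)|U|$ if $|U|>\alpha N$. Lemma~\ref{lem:small} covers the smaller sets. Hence $F_k$ is $J$-sparse.

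If $w=\hop$, let $t$ be the depth of $G_k$, and take any ordering of $G_k$. If $w=\slot$, let $t$ be the delay and fix one color-$k$ chunk. Order the outgoing edges of each peer by the time at which they first carry this chunk, with unused edges last. The edge numbered $m$ is first used at least $m$ timeslots after the peer obtains the chunk. We may assume that $t$ is finite. In both cases, every peer can then be reached from $s$ by a path in $G_k$ of length at most $t$.

Give $F_k$ the same ordering outside the $R$-neighborhood of $s$, and any ordering inside it. In each of the paths above, take the part after the last edge whose tail lies in that neighborhood. This part, which may have no edges, is a path in $F_k$ of length at most $t$. It starts in the $(R+1)$-neighborhood of $s$, where no peer is heavy. Proposition~\ref{prop:growth} now gives
\[
N\leq N^{o(1)}N^{1/J}\exp((\theta+\delta)t).
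\]
It follows that
\[
\frac{t}{\ln N}\geq\frac{1-1/J-o(1)}{\theta+\delta}\geq c(w)-\frac{c(w)}J-c(w)^2\delta-o(1).
\]
Both $1/J$ and $\delta$ are $O(\ln\ln K/\ln K)$, with constants depending only on $M$. Taking the two choices of $w$ proves the theorem.
\end{IEEEproof}

\emph{Remark:} The lower bound on the diameter does not need locality. On the event of Lemma~\ref{lem:small}, the same counting shows that every strongly connected spanning subgraph with at most $(1+2/K)N$ edges is $J$-sparse. Some peer then has $\Gamma(x)\leq2(J+1)^3$. Hence its diameter is at least $2\log_MN-\epsilon_K\ln N$ for large $N$, even if the subgraph is computed centrally.

\section{Conclusions}\label{sec:conclusions}

On the superposition of $M$ random Hamiltonian cycles, a push algorithm of bounded radius can serve all peers at any fixed rate below one, with a delay whose leading term is arbitrarily close to $\log_{\phi_M}N+\log_MN$. As the rate tends to one, no local push algorithm in the class of Theorem~\ref{thm:lower} has a smaller leading term.

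Three issues remain. First, our result is asymptotic in $N$. The lower-order term $4\ell T$ grows with $K$ and is only slightly smaller than $\log N$, so the proof requires very large networks. Second, we bound the number of tables that churn changes, but we do not analyze chunks that are in transit during a change. Finally, the lower bound does not cover algorithms that use coding, or that save bandwidth by checking which chunks a child already holds.

\begin{thebibliography}{99}
\bibitem{KS12} J. Kim and R. Srikant, ``Real-time peer-to-peer streaming over multiple random Hamiltonian cycles,'' arXiv:1207.3110, 2012.
\bibitem{ZH13} J. Zhu and B. Hajek, ``Tree dynamics for peer-to-peer streaming,'' arXiv:1308.1971, 2013.
\bibitem{VV14} S. B. Venkatakrishnan and P. Viswanath, ``Deterministic near-optimal P2P streaming,'' arXiv:1407.1931, 2014.
\bibitem{Bonald08} T. Bonald, L. Massouli\'e, F. Mathieu, D. Perino, and A. Twigg, ``Epidemic live streaming: Optimal performance trade-offs,'' in \emph{Proc. ACM SIGMETRICS}, 2008.
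\bibitem{Law03} C. Law and K.-Y. Siu, ``Distributed construction of random expander networks,'' in \emph{Proc. IEEE INFOCOM}, 2003.
\bibitem{KS13} J. Kim and R. Srikant, ``Achieving the optimal steaming [sic] capacity and delay using random regular digraphs in P2P networks,'' arXiv:1308.6807, 2013.
\bibitem{CGV} R. M. Capocelli, L. Gargano, and U. Vaccaro, ``Time bounds for broadcasting in bounded degree graphs,'' in \emph{Graph-Theoretic Concepts in Computer Science}, Springer, 1990, pp. 19--33.
\bibitem{Bianchi09} G. Bianchi, N. Blefari Melazzi, L. Bracciale, F. Lo Piccolo, and S. Salsano, ``Fundamental delay bounds in peer-to-peer chunk-based real-time streaming systems,'' arXiv:0902.1394, 2009.
\bibitem{LRR14} R. Levi, D. Ron, and R. Rubinfeld, ``Local algorithms for sparse spanning graphs,'' arXiv:1402.3609, 2014.
\bibitem{Luby86} M. Luby, ``A simple parallel algorithm for the maximal independent set problem,'' \emph{SIAM J. Comput.}, vol. 15, 1986.
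\bibitem{Haagerup79} U. Haagerup, ``An example of a non nuclear $C^*$-algebra, which has the metric approximation property,'' \emph{Invent. Math.}, vol. 50, 1979.
\bibitem{Kahale95} N. Kahale, ``Eigenvalues and expansion of regular graphs,'' \emph{J. ACM}, vol. 42, 1995.
\bibitem{McDiarmid89} C. McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, Cambridge Univ. Press, 1989.
\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:feeders}}\label{app:feeders}

Let
\[
j=\left\lceil\frac{(\ln N)^{1/3}}{\sqrt{\ln\ln N}}\right\rceil,\qquad \ell=2g(2jQ+1)+Q=O\!\left(\frac{\ln N}{\sqrt{\ln\ln N}}\right).
\]
Condition on layer 1, and consider a block of $2jQ+1$ consecutive peers. Call the block \emph{bad} if one can start at its center and make $j$ moves, each to a peer with a smaller key at most $Q$ steps away. This event depends only on the keys in the block. Its probability is at most $(2Q)^j/(j+1)!\leq(6Q/j)^j$.

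A block that is not bad contains a leader. To find one, start at the center and make such moves for as long as possible. The process stops after fewer than $j$ moves, and it can stop only at a leader.

Any $\ell$ consecutive peers consist of $2g$ disjoint blocks followed by $Q$ more peers. If at most $g$ of the blocks are bad, they contain at least $g$ leaders, whose $k$-feeders are among the $\ell$ peers. The blocks are independent, so more than $g$ are bad with probability at most
\[
2^{2g}(6Q/j)^{jg}=\exp\big(-\Omega(\ln N\sqrt{\ln\ln N})\big).
\]
A union bound over the $N$ starting points completes the proof.

\section{Proof of Lemma~\ref{lem:hubs}}\label{app:hubs}

Fix a peer $h$, and reveal the image of the $w$-template at $h$ one edge at a time, starting from the root. No node of the template has two outgoing edges, or two incoming edges, of the same layer. As long as the map is injective, each new edge is therefore unrevealed. By Lemma~\ref{lem:reveal}(a), it leads to an earlier peer with probability $O(1/N)$. Hence the map is injective with probability $1-O(1/N)$.

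Condition on an overlay for which it is injective, and on $h$ being a hub of type $(k,w)$. A peer in the image fails to be clean only if another hub claims it. As in \eqref{eq:claimed}, this has probability at most $\kappa$. A given entrance or exit thus fails to be live with probability at most $3\kappa\ln\Delta\leq1/16$. By Markov's inequality, more than half of the entrances fail with probability at most $1/8$. The same holds for the exits. So $h$ is good with conditional probability at least $3/4$, and the number $X$ of good hubs of type $(k,w)$ satisfies
\[
E[X]\geq(3/4-o(1))\rho N .
\]

For concentration, generate each layer by giving every peer an independent uniform position on a circle and joining the peers in clockwise order. Then $X$ is a function of $N$ independent variables, each consisting of the $M$ positions and the hub choice of one peer. Changing one variable alters one hub choice and a bounded number of edges. Whether a peer is a good hub is determined within a bounded radius, and the degrees are bounded. Hence $X$ changes by $O(1)$. By \eqref{eq:bounded}, $P[X<\rho N/2]=\exp(-\Omega(N))$.

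\section{Proof of Lemma~\ref{lem:small}}\label{app:small}

Let $|U|=u$ with $1\leq u\leq\alpha N$, and put $b=u+\lfloor u/J\rfloor+1\leq3u$. If $U$ violates the bound, then some $b$ of the $Mu$ edges whose tails lie in $U$ also have their heads in $U$. Reveal a given choice of $b$ edges one at a time. At most $u$ of them lie in any one layer. By Lemma~\ref{lem:reveal}(a), each ends in $U$ with conditional probability at most $u/(N-u)\leq2u/N$. The probability that some set of size $u$ violates the bound is therefore at most
\[
\binom Nu2^{Mu}\left(\frac{2u}N\right)^b\leq\left(\frac{4N}u\right)^u2^{(M+3)u}\left(\frac uN\right)^{b}\leq\left(C_0\Big(\frac uN\Big)^{1/J}\right)^u .
\]
This is at most $2^{-u}$, and it tends to zero for every fixed $u$. By dominated convergence, its sum over $1\leq u\leq\alpha N$ is $o(1)$.

\end{document}
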